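# Surrogate Gradients That Stop: Polynomial-Time Discrete Local Optimality from Critical Zeroth-Order Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit weights make large models cheap to deploy, and they are usually trained by replacing the derivative of rounding with a surrogate. General guarantees for such training end at an error floor, and under the straight-through estimator (STE) the quantized weights typically oscillate forever. Wang et al. recently parameterized surrogates by zeroth-order perturbation distributions and left open how to choose one. We give a criterion and use it to obtain convergence on the grid itself. When the perturbation exactly fills one quantization cell and has positive density at its edge, gradient variance can stand in for the curvature term that backpropagation omits. From such a perturbation we construct a surrogate for which plain SGD, with noise-dominated gradients and a possibly nonconvex loss, changes the quantized weights only finitely often. With high probability it ends at a local minimum of the true quantized loss, up to an explicit tolerance, and it reaches one in polynomial time. For distillation of smooth networks from an accurate quantized model, the tolerance is a small fraction of the cost of moving one weight by one level. For convex quadratic losses with added noise, it is arbitrarily small. We also give an instance that our surrogate solves in polynomial time, while STE needs exponential time at every constant learning rate.

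## 1 Introduction

Quantization-aware training (QAT) keeps a real latent value for each weight, evaluates the network at the rounded values, and multiplies the gradient by a surrogate derivative of rounding. The usual surrogate is the constant 1, called STE [3].

The purpose of QAT is to minimize a loss over a finite grid, but theory says little about whether it does so. Classical bounds stop at a floor set by the grid spacing [7]. Weights trained with STE keep crossing quantization boundaries [9], and they come to rest only under first-order optimality conditions that grid points generally fail [1, 5]. Changing the surrogate has appeared to offer no remedy, since positive surrogates imitate STE at small learning rates [12].

Wang et al. [14] describe surrogates as expected zeroth-order estimators of rounding, generated by a perturbation supported on $[-\delta C,\delta C]$. They observe that $2\delta C\approx1$ works best, and they leave a theoretical selection criterion open. This leads to our question: *is there a perturbation for which surrogate-gradient SGD solves the discrete problem locally and then stops?*

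We show that there is. At $2\delta C=1$ the surrogate can vanish linearly at grid points. The distance from a latent weight to the grid then evolves multiplicatively, so its logarithm has a drift made of a gradient term and a variance term. The loss change caused by moving that weight one level is likewise a gradient term plus a curvature term. When the learning rate matches variance to curvature, each weight runs a sequential test of whether moving it would lower the true loss. The remaining difficulties are that simultaneous moves may raise the loss, and that old evidence delays new moves. We resolve both through the perturbation distribution alone.

Our contributions are the following.

- **A selection criterion.** Among continuous perturbation densities, only those with $2\delta C=1$ and positive edge density select their resting points by finite loss differences (Theorem 4.3).
- **Termination and polynomial-time local optimality.** Our main result, Theorem 5.2, covers discrete-time SGD with hard rounding, simultaneous updates, correlated noise, any bit-width and nonconvex losses. It uses no Polyak–Łojasiewicz (PL) condition and no loss evaluations.
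- **An exponential separation from STE.** It holds for a fixed surrogate and a constant learning rate (Theorem 6.1).

## 2 Related Work

### 2.1 Convergence of Quantized Training

Li et al. [7] bound the loss of averaged latent weights for convex objectives. Wang et al. [14] bound the quantized loss under a PL condition, up to an assumed bias and a smoothing error. JacQuant [16] is analyzed on windows in which the codes do not change. Bai et al. [1] and Eamaz [5] derive necessary conditions for STE to come to rest, and Theorem 4.3(a) below is a version of their observation. Eamaz also bounds the average loss of weights that keep flipping.

The closest nonconvex guarantee is due to Xu et al. [15]. They replace latent weights by random jumps between codes and bound a time-averaged gradient norm by a grid-dependent floor. Remark 5.5 compares the results. Coordinate descent, as in QuantEase [2], finds local minima of quadratic objectives by explicit one-dimensional minimization. To our knowledge, no surrogate-gradient method was known to terminate at discrete local minima that are not first-order stationary.

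### 2.2 Multiplicative Noise and Sequential Tests

Several ingredients have precedents. Chen et al. [4] and Ziyin et al. [17] show that multiplicative noise attracts SGD to invariant sets, and our local stability argument is of their type. Online Bayesian rules for binary weights also slow down near the admissible values [13]. Limiting old evidence by a floor is the idea behind CUSUM [11] and fixed share [6]. The two-coordinate inequality in Lemma B.1 adapts Neveu's martingale proof of hypercontractivity [10]. The correspondence between perturbations and surrogates appears for the Heaviside function in [8].

## 3 Preliminary

### 3.1 Problem Formulation

We train $d$ weights at bit-width $N$ with fixed scales. Let $m=2^N-1$. A *code* is a point $q\in\{0,\dots,m\}^d$. A *move* from $q$ is a signed coordinate vector $e$ such that $q+e$ is a code. The loss $L$ is differentiable, and $\min L$ denotes its minimum over codes.

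The stochastic gradient $G(q)=G(q,\xi)$ has mean $\nabla L(q)$, and the samples $\xi_t$ are i.i.d. We assume that $G$ is bounded and rescale the loss so that $|G_i|\le1$. With $r$ denoting rounding (ties upward), QAT with surrogate $g$ is

$$
q_t=r(u_t),\qquad u_{t+1}=\operatorname{clamp}\big(u_t-\eta_t\,g(u_t)\odot G(q_t,\xi_t),\,0,\,m\big).\tag{1}
$$

A *flip* is a change of one coordinate of $q_t$.

### 3.2 Zeroth-Order Expectation Gradients

Let $z$ be a symmetric perturbation whose support has endpoints $\pm C$, and put $\zeta=\delta|z|$. The normalized surrogate of [14] is

$$
g(u)=\frac{\mathbb E\big[\zeta\,(r(u+\zeta)-r(u-\zeta))\big]}{2\,\mathbb E\zeta^2}.
$$

If $2\delta C\le1$, it is the following function of the distance $x=|u-r(u)|$ to the grid:

$$
g(x)=\frac{\mathbb E\big[\zeta\,\mathbf 1\{\zeta\ge\frac12-x\}\big]}{2\,\mathbb E\zeta^2}.\tag{2}
$$

We use (2) to fix the values at atoms. STE is the case $\zeta\equiv\frac12$.

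## 4 The Proposed Framework: Critical Perturbations

### 4.1 From Gradient Noise to Loss Differences

**Definition 4.1.** A perturbation is *critical* if $2\delta C=1$ and $g(x)/x\to a\in(0,\infty)$ as $x\downarrow0$. We write $\kappa=\eta a$.

If $z$ has a density $\lambda$ that is continuous on $[-C,C]$ and $2\delta C=1$, then (2) gives $a=\lambda(C)/(2\delta\,\mathbb E\zeta^2)$. Thus the uniform and truncated normal distributions are critical at this threshold. The uniform one gives $g(x)=6x(1-x)$.

Suppose a latent weight lies at a small distance $x$ from its level, in the direction of a move $e$. Put $Z=\langle G(q),e\rangle$. To first order in $x$, one step replaces $x$ by $x(1-\kappa Z)$. For $\kappa<1$ we therefore define the *escape exponent*

$$
\Lambda(q,e)=\mathbb E\log(1-\kappa Z).
$$

Define the curvature $h$, the effective variance $v$ and the *toll* $\tau$ of the move by

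$$
L(q+e)-L(q)=\mathbb EZ+\frac h2,\qquad
v=\frac2{\kappa^2}\,\mathbb E\big[-\kappa Z-\log(1-\kappa Z)\big],\qquad
\tau(q,e)=\frac{\kappa v-h}2 .
$$

**Proposition 4.2.** *For every move,*

$$
\Lambda(q,e)=\kappa\big[L(q)-L(q+e)-\tau(q,e)\big].\tag{3}
$$

*Moreover, $|v-\mathbb EZ^2|\le\kappa$ when $\kappa\le\frac13$.*

A weight is thus repelled from its level exactly when the move gains more than its toll. The toll vanishes when $\kappa v=h$.

### 4.2 Where Training Can Stop

Call a code *terminal* if, with positive probability, $q_t$ equals it for all large $t$.

**Theorem 4.3.** *Let $g$ be STE, or let $z$ have a density $\lambda$ that is continuous on $[-C,C]$.*

*(a) Suppose $g$ is STE or $2\delta C>1$, and $\eta_t$ is bounded with $\sum_t\eta_t=\infty$. Then a terminal code satisfies $\langle\nabla L(q),e\rangle\ge0$ for every move.*

*(b) If $2\delta C<1$, every code is terminal from all sufficiently close initializations, whatever the loss.*

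*For a density with $2\delta C=1$, take a constant $\eta$ with $\eta g(x)\le x/2$ and start inside an open unit cell. The iterates stay in that cell. For the $d$ moves from a corner $q$ along the edges of the cell:*

*(c) If $\lambda(C)=0$, a terminal code satisfies $\langle\nabla L(q),e\rangle\ge0$.*

*(d) If $\lambda(C)>0$, a terminal code satisfies $L(q)-L(q+e)\le\tau(q,e)$. Conversely, if these $d$ inequalities are strict, $q$ is terminal from all sufficiently close initializations in the cell.*

**Remark 4.4.** For a convex loss, the conditions in (a) and (c) force $q$ to be a real-valued minimizer over the range or the cell. So these surrogates never stop when all such minimizers lie off the grid. Those in (b) can stop even at the worst code.

The sign of the toll matters as well. For one weight with $L(q)=\frac h2(q-\frac12)^2$ and symmetric additive noise, both exponents equal $-\kappa\tau$. Stopping is then possible if $\tau>0$ and impossible if $\tau<0$.

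### 4.3 Construction of the Surrogate

Theorem 4.3(d) is local. To obtain a global result we use, for $0<\kappa\le K$ and a small $b>0$,

$$
\eta_tg_t(x)=\kappa\ell_t+
\begin{cases}\kappa x,&x<b,\\[2pt] K\min\{x,\tfrac14\},&x\ge b.\end{cases}\tag{4}
$$

The three parts have separate roles.

- The slope $\kappa$ performs the test (3).
- The steeper slope $K$ makes noise pull weights back toward the grid. Boundary crossings become rare enough to occur one at a time.
- The term $\kappa\ell_t$, with $\ell_t\downarrow0$, is a vanishing multiple of STE. It lets weights pass between cells and forget old evidence.

**Proposition 4.5.** *For each $t$, the right side of (4) is a positive multiple of a surrogate (2). Its perturbation is a mixture of one fixed critical distribution and the distribution of STE.*

The proofs for this section are in Appendix A.

## 5 Convergence Analysis

Training starts at any code, $u_0=q_0$, for example the output of post-training quantization. Conditions are needed only on the sublevel set $\mathcal Q_0=\{q:L(q)\le L(q_0)\}$. Below, $c_0\le\frac18$ is the absolute constant of Lemma B.1.

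**Assumption 5.1.** There are $\sigma\in(0,1]$, $\rho\in[0,1)$ and $0<\gamma\le\kappa\le K:=c_0(1-\rho)$ such that, at every $q\in\mathcal Q_0$:

(a) $\mathbb EG_i^2\ge\sigma^2$ for all $i$, and $|\mathbb EG_iG_j|\le\rho\,(\mathbb EG_i^2\,\mathbb EG_j^2)^{1/2}$ for $i\ne j$.

(b) $|\mathbb EG_i|\le K^2\sigma^2$ for all $i$.

(c) $\tau(q,e)\ge2\gamma$ for every move.

Condition (a) is pairwise and permits singular noise covariance. Some such condition is needed, because two weights with identical gradients and initial values stay equal forever. Condition (b) says that noise dominates in each coordinate, with a threshold independent of $d$. Condition (c) is a lower bound on the learning rate.

Call $q$ *improvable* if $L(q)-L(q+e)\ge\tau(q,e)+\gamma$ for some move. The other codes are the discrete local minima up to tolerance $\tau+\gamma$.

**Theorem 5.2 (Termination and polynomial-time local optimality).** *Let Assumption 5.1 hold. Fix $\nu\in(0,1)$, $T_0\ge1$ and $J\ge1+(L(q_0)-\min L)/\gamma$. Run (1) with (4), where*

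$$
\beta=\frac{(1-\rho)K^2\sigma^2}{1024},\qquad
b=\Big(\frac{\nu^3\beta^6\gamma^4}{10^8d^5J^3}\Big)^{\frac{6(1+\rho)}{5(1-\rho)}},\qquad
\ell_t=\frac b2\Big(\frac{\gamma}{12\max\{t+1,T_0\}}\Big)^{16\kappa/\gamma}.
$$

*There is an event $\mathcal E$ of probability at least $1-\nu$ with the following properties.*

*(i) On $\mathcal E$, $L(q_t)\le L(q_0)$ for all $t$. The total number of flips in the infinite run satisfies $\mathbb E[\mathbf 1_{\mathcal E}\cdot\#\mathrm{flips}]\le3J/\beta$.*

*(ii) On $\mathcal E$, the code is eventually constant, and its final value is not improvable.*

*(iii) For an absolute constant $C_0$ and every $T\ge1$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{t<T:q_t\text{ is improvable}\}\big]\le\Big(\frac{dJ}{\nu\gamma\sigma}\Big)^{C_0/(1-\rho)}\log(T+T_0+1).\tag{5}
$$

For fixed $\rho$, it follows that after polynomially many steps a uniformly chosen iterate is a local minimum with probability at least $1-2\nu$. The first $T_0$ steps use one fixed surrogate and one constant learning rate. The proof is in Appendix B.

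The theorem is most useful when the toll is small. For log-likelihood losses, the identity between Fisher information and curvature makes it small for all weights at once. Consider a model $p_w(y\mid X)$ with finitely many labels and weights $w=w_{\min}+sq$. Each step uses one example, with its label drawn from a teacher $p^*$. Write

$$
\mathcal K(q)=\mathbb E_X\,\mathrm{KL}(p^*\,\|\,p_w),\qquad \mathcal I_i(q)=\mathbb E\big(\partial_{w_i}\log p_w(y\mid X)\big)^2 .
$$

**Corollary 5.3 (Distillation).** *Suppose $|\partial_{w_i}^k\log p_w|\le M^k$ for $k=1,2,3$ throughout the weight range. Set $L=\mathcal K/(Ms)$ and $G=-\nabla_w\log p_w/M$. Assume 5.1(a), and let*

$$
\max\big\{Ms,\sqrt{\mathcal K(q_0)}\big\}\le\varepsilon\le K^2\sigma^2/2 .
$$

*Then Theorem 5.2 applies with $\kappa=Ms(1+16\varepsilon/\sigma^2)$ and $\gamma=Ms\varepsilon$. Every code in $\mathcal Q_0$ that is not improvable satisfies, for each move $e$ in coordinate $i$,*

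$$
\mathcal K(q+e)\ge\mathcal K(q)-\frac{13\varepsilon}{\sigma^2}\,s^2\,\mathcal I_i(q).
$$

The second-order cost of moving weight $i$ by one level is about $s^2\mathcal I_i/2$, so the tolerance is an $O(\varepsilon/\sigma^2)$ fraction of it. No curvature is computed and no noise is added. In terms of the unnormalized loss $\mathcal K$, the prescription is that learning rate times surrogate slope should be slightly above 1.

With added noise, Assumption 5.1 can be dropped.

**Corollary 5.4 (Arbitrary losses).** *Let $f$ have an unbiased stochastic gradient with entries bounded by $M$. Let $h_i\ge0$ satisfy $f(q+e)-f(q)\le\langle\nabla f(q),e\rangle+h_i/2$ for all moves in coordinate $i$, and let $\varepsilon>0$. After adding independent random signs of suitable amplitudes to the gradient and rescaling, Theorem 5.2 applies with $\rho=\frac12$. The prefactor in (5) is polynomial in $d$, $M$, $\max_ih_i$, $f(q_0)-\min f$, $1/\varepsilon$ and $1/\nu$. Every code that is not improvable satisfies*

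$$
-\langle\nabla f(q),e\rangle\le h_i/2+\varepsilon\quad\text{for every }i\text{ and every move }e\text{ in coordinate }i.\tag{6}
$$

*If $f$ is a convex quadratic and $h_i=\partial_i^2f$, then (6) says that $f(q+e)\ge f(q)-\varepsilon$ for every move.*

**Remark 5.5.** At unit spacing, Theorem 4 of [15] bounds the time average of the squared feasible gradient by a floor $\frac14\sum_iL_i^2$, where $\operatorname{diag}(L_i)$ must dominate the whole Hessian. Bound (6) holds coordinate by coordinate at the final code, and as $\varepsilon\to0$ it gives $\frac14\sum_ih_i^2$, which involves only diagonal curvature. For the Hessian $\mathbf 1\mathbf 1^\top$ we have $h_i=1$, while domination requires $\sum_i1/L_i\le1$. The floors then differ by a factor of at least $d^2$. The running time in [15], however, is much smaller than ours.

## 6 Comparison with STE

Take binary weights, start at $u_0=0$, and let

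$$
L(q)=\frac h2\sum_{i=1}^d\Big(q_i-\frac23\Big)^2,\qquad G_i=h\Big(q_i-\frac23\Big)+\xi_i,
$$

where the $\xi_i$ are independent and uniform on $\{\pm\frac12\}$. The only discrete local minimum is $\mathbf 1=(1,\dots,1)$.

**Theorem 6.1.** *There are absolute constants $h,c>0$ such that the following hold.*

*(a) For every $\nu\in(0,1)$ there are $T=\mathrm{poly}(d/\nu)$, a fixed surrogate (2) and a constant learning rate with $\frac1T\sum_{t<T}\mathbb P(q_t=\mathbf 1)\ge1-2\nu$.*

*(b) For STE with any constant learning rate, $\mathbb P(q_t=\mathbf 1)\le e^{-cd}$ for every $t$. Hence STE needs at least $e^{cd}/2$ steps to visit $\mathbf 1$ with probability $\frac12$.*

This is consistent with [12], where surrogates agree with STE up to a term of second order in the learning rate at each step. That term is the variance contribution in (3).

## 7 Conclusion

The behavior of a perturbation at the edge of its support determines where quantized training can stop. Critical perturbations convert gradient variance into a comparison of true quantized losses. With a steeper interior and a vanishing STE component, they make ordinary SGD a terminating local search on the grid that reaches a local minimum in polynomial time.

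## References

[1] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.

[2] K. Behdin et al. QuantEase: Optimization-based quantization for language models. arXiv:2309.01885.

[3] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.

[4] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.

[5] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[6] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.

[7] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. NeurIPS, 2017.

[8] B. Mukhoty et al. Direct training of SNN using local zeroth order method. NeurIPS, 2023.

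[9] M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort. Overcoming oscillations in quantization-aware training. ICML, 2022.

[10] J. Neveu. Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré B* 12, 1976.

[11] E. S. Page. Continuous inspection schemes. *Biometrika* 41, 1954.

[12] M. Schoenbauer, D. Moro, L. Lew, A. Howard. Custom gradient estimators are straight-through estimators in disguise. arXiv:2405.05171.

[13] S. Solla, O. Winther. Optimal perceptron learning: An on-line Bayesian approach. In *On-Line Learning in Neural Networks*, Cambridge University Press, 1998.

[14] W. Wang, J. Zhang, Z. Wei, D. Liu, J. Li, W. Shi, B. Gu. Rethinking gradient approximation in quantization: A zeroth-order expectation perspective. NeurIPS, 2026.

[15] S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834.

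[16] K. Yi, V. Vivekraja, H. Khaitan, S. Li. JacQuant: STE-free quantization-aware training via learned Jacobian surrogates. arXiv:2605.25469.

[17] L. Ziyin, B. Li, T. Galanti, M. Ueda. The probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

## A From Perturbation Distributions to Terminal Codes

We use two standard facts.

- *Ville's inequality:* a nonnegative supermartingale $X$ reaches the level $c$ with probability at most $\mathbb EX_0/c$.
- *The martingale strong law:* let $a_t\ge0$ be bounded and predictable, and let $Z_t$ be bounded and i.i.d. with mean $\mu$. Then $\sum_{t<n}a_tZ_t/\sum_{t<n}a_t\to\mu$ almost surely on $\{\sum_ta_t=\infty\}$.

### A.1 Proof of Proposition 4.2

By definition, $\Lambda=-\kappa\,\mathbb EZ-\kappa^2v/2$. Substituting $\mathbb EZ=L(q+e)-L(q)-h/2$ gives (3). The series of the logarithm gives $|v-\mathbb EZ^2|\le2\kappa/(3(1-\kappa))\le\kappa$. ∎

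### A.2 Proof of Theorem 4.3

Fix a code $q$ and a move $e$ in coordinate $i$. Put $Z_t=\langle G(q,\xi_t),e\rangle$, $\mu=\mathbb EZ_t$, $y_t=\langle u_t-q,e\rangle$ and $a_t=\eta_tg(u_{t,i})$.

If $q_t=q_{t+1}=q$, then $y_{t+1}\ge y_t-a_tZ_t$, because a clamp that decreased $y$ would place the weight at a different level. Since $y_t$ is bounded, the strong law shows that

$$
\text{if }\mu<0,\text{ then }\sum_ta_t<\infty\text{ almost surely on }\{q_t=q\text{ eventually}\}.\tag{7}
$$

(a) Here $g$ is bounded and $\inf g>0$. For $2\delta C>1$ this holds because $\zeta>\frac12$ has positive probability and implies $r(u+\zeta)-r(u-\zeta)\ge1$. So $\sum_ta_t=\infty$, and (7) gives the claim.

(b) By (2), $g$ vanishes near the grid, so nearby initializations never move.

In (c) and (d), put $k(x)=\eta g(x)/x\le\frac12$. A step multiplies the distance to the current level by a factor in $[\frac12,\frac32]$, so the iterates stay in their cell. Suppose the asserted inequality fails for $e$. Then $\mu<0$; in (d) this follows from $0<\Lambda\le-\kappa\mu$.

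Work on the event that $q_t=q$ eventually. Since $g$ is positive and nondecreasing on $(0,\frac12]$, (7) gives $y_t\to0$. For large $t$, with $k_t=k(y_t)$,

$$
\log y_{t+1}-\log y_t=\log(1-k_tZ_t).
$$

In (d), $k_t\to\kappa$, so the averages of these increments tend to $\Lambda>0$. In (c), $k_t\to0$ and the increments are at least $-k_tZ_t-k_t^2$. Their partial sums are bounded below if $\sum_tk_t<\infty$, and tend to $+\infty$ by the strong law otherwise. Each case contradicts $y_t\to0$, so the event is null.

For the converse in (d), note that $\mathbb E(1-kZ)^\theta\le1+\theta\,\mathbb E\log(1-kZ)+\theta^2$ for $\theta\in(0,1]$ and $k\le\frac12$. All $d$ exponents are negative. Hence there are $\theta>0$ and $x^*<\frac13$ such that each $x_{t,i}^\theta$ is a supermartingale until some distance exceeds $x^*$. No flip occurs before that time. By Ville's inequality, that time is finite with probability at most $\sum_i(x_{0,i}/x^*)^\theta$, which is below 1 near $q$. ∎

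### A.3 Proof of Proposition 4.5

The right side of (4) is nondecreasing, right-continuous and constant on $[\frac14,\frac12]$. It therefore equals $\pi([0,x])$ for a finite measure $\pi$ on $[0,\frac14]$. Draw $X$ with law proportional to $\pi(dx)/(\frac12-x)$, and set $\zeta=\frac12-X$. Then $\mathbb E[\zeta\mathbf 1\{\zeta\ge\frac12-x\}]$ is proportional to $\pi([0,x])$, as required.

The atom $\kappa\ell_t$ of $\pi$ at $0$ gives the STE component. The rest of $\pi$ does not depend on $t$ and has density $\kappa$ near $0$, so it gives a critical distribution. This is the inversion of [14, Theorem 4.4] with atoms allowed. ∎

## B Proof of Theorem 5.2

### B.1 Notation and Setup

Let $\mathbb E_t$ denote expectation given the history up to time $t$, and let $x_{t,i}=|u_{t,i}-q_{t,i}|$. Put

$$
\alpha=\frac{1-\rho}{64},\qquad p=\frac{1-4\alpha}{1+\rho}\in\Big(\frac12,1\Big),\qquad\chi=2p-1-\alpha,\qquad B=\Big(\frac{\nu\beta\gamma^2}{600\,dJ}\Big)^{1/p}.
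$$

Then $\beta=\alpha K^2\sigma^2/16$ and $\frac{5(1-\rho)}{6(1+\rho)}\le\chi\le1$. The choice of $b$ therefore gives

$$
b^\chi\le\frac{\nu\beta^4B^{2p}}{240\,d^3J},\qquad 4b\le B\le\frac14.\tag{8}
$$

Call a coordinate *hot* if $x\ge b$ and *cold* otherwise. Let $I_{t,i}$ indicate that coordinate $i$ is hot at time $t$.

A cold coordinate moves by at most $\kappa(b+\ell_t)\le b$. It does not flip, and its next distance is at most $2b$.

For a hot coordinate, let $Z$ be its gradient entry, signed in the direction from its level to its latent value. After the step, its distance from the old level is

$$
\tilde x=x(1-kZ)\in\big[\tfrac34x,\tfrac54x\big],\qquad k=\eta_tg_t(x)/x\in[K/2,2K].
$$

It stays in its cell, and its new distance to the grid is $\min\{\tilde x,1-\tilde x\}\ge\frac34x$. This equals $\tilde x$ unless it flips. A flip requires $\tilde x\ge\frac12$. So the distance is at least $\frac25$ before a flip and at least $\frac38$ after it.

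**Lemma B.1.** *For a sufficiently small absolute constant $c_0$, the following holds. Let $q\in\mathcal Q_0$, $i\ne j$, $Z=\pm G_i(q)$, $Z'=\pm G_j(q)$ and $k,k'\in[K/2,2K]$. Then*

$$
\mathbb E(1-kZ)^p\le1-\beta,\tag{9}
$$

$$
\mathbb E\big[(1-kZ)^p(1-k'Z')^p\big]\le1-\beta,\tag{10}
$$

$$
\mathbb E(1-kZ)^{1+\alpha}\ge1+\beta.\tag{11}
$$

*Proof.* Put $Y=kZ$. Put $Y'=k'Z'$ for (10), and $Y'=0$ otherwise. Let $A=\mathbb EY^2+\mathbb EY'^2\ge K^2\sigma^2/4$.

Assumptions 5.1(a,b) give $|\mathbb EY|\le kK^2\sigma^2\le2K\,\mathbb EY^2$. Also $\mathbb E|Y|^3\le2K\,\mathbb EY^2$, and the same bounds hold for $Y'$. Taylor expansion on $[-\frac14,\frac14]^2$ yields, with absolute implied constants,

$$
\mathbb E\big[(1-Y)^p(1-Y')^p\big]=1-\tfrac{p(1-p)}2A+p^2\,\mathbb EYY'+O(KA),
$$

$$
\mathbb E(1-Y)^{1+\alpha}=1+\tfrac{\alpha(1+\alpha)}2\,\mathbb EY^2+O(K\,\mathbb EY^2).
$$

Since $|\mathbb EYY'|\le\rho A/2$, the quadratic terms in the first line total at most $-\frac p2(1-p-p\rho)A\le-\alpha A$. Since $K=64c_0\alpha$, we can choose $c_0$ so that each remainder is at most $\alpha A/4$. All three bounds now follow from $\alpha A/4\ge\beta$. ∎

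### B.2 Decomposition of the Run

A *collision* occurs at time $t$ if two coordinates have $x_{t,i}\ge B/2$. A move is *bad* if $\Lambda(q,e)\le-\kappa\gamma$.

Set $S_0=0$. The $n$-th *quiet phase* runs from $S_n$ to the first later time $R_n$ at which the code differs from $q=q_{S_n}$. Unless there is a collision at time $R_n-1$, exactly one coordinate $i$ has flipped, so $q_{R_n}=q+e$ for a move $e$. The following *transit* lasts until

$$
S_{n+1}=\min\{t>R_n:x_{t,i}<B\}.
$$

Let $\omega$ be the first time at which a collision occurs or a quiet phase ends with a bad move. It is a stopping time. We take $\mathcal E=\{\omega=\infty\}$, discarding null sets where needed.

For $R_n\le t\le S_{n+1}$ we have $x_{t,i}\ge B/2$. If also $t<\omega$, every other distance is below $B/2$. Consequently, before $\omega$, every quiet phase starts with all distances below $B$, and during a transit the code alternates between $q$ and $q+e$.

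If $q\in\mathcal Q_0$ and $e$ is not bad, then (3) and Assumption 5.1(c) give $L(q+e)\le L(q)-\gamma$. By induction,

$$
q_t\in\mathcal Q_0\quad\text{for all }t<\omega.\tag{12}
$$

Thus Lemma B.1 applies to every step $t\to t+1$ with $t<\omega$, and each such step contains at most one flip.

### B.3 Number of Flips and Hot Steps

Let $F$ count the flips in steps $t\to t+1$ with $t<\omega$, and let $H=\mathbb E\sum_{t\le\omega}\sum_iI_{t,i}$.

**Lemma B.2.** *We have $\mathbb EF\le3J/\beta$ and $H\le5dJ/(\beta^2b^{1+\alpha})$.*

*Proof.* Call a flip *forward* if it goes from $q$ to $q+e$ in the notation of B.2 and lands before $\omega$. Call it *final* if no further flip occurs in a step that starts before $\min\{S_{n+1},\omega\}$.

After a forward flip, follow the $p$-th power of the distance to the new level, stopped at the next flip or at $\min\{S_{n+1},\omega\}$. By (9) it is a supermartingale whose mean after one step is at most $(1-\beta)2^{-p}$. Another flip requires it to reach $2^{-p}$. By Ville's inequality, each forward flip is final with conditional probability at least $\beta$.

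A transit completed before $\omega$ never raises the loss from one quiet phase to the next. If it has a final forward flip, it lowers the loss by at least $\gamma$. Allowing for one unfinished transit, there are at most $J$ final forward flips. So the expected number of forward flips is at most $J/\beta$. Every other flip directly follows a forward flip or lands at $\omega$. Hence $\mathbb EF\le2J/\beta+1\le3J/\beta$.

Next let $U_{t,i}=\max\{x_{t,i},b\}^{1+\alpha}\in[0,1]$. A cold step cannot decrease it. A hot step gives $U_{t+1,i}\ge\tilde x^{1+\alpha}-\mathbf 1\{i\text{ flips}\}$. By (11), for $t<\omega$,

$$
\mathbb E_tU_{t+1,i}-U_{t,i}\ge\beta b^{1+\alpha}I_{t,i}-\mathbb E_t\mathbf 1\{i\text{ flips}\}.
$$

Sum over $i$ and $t<\min\{\omega,T\}$, take expectations, and let $T\to\infty$. Adding at most $d$ for time $\omega$ gives $H\le d+(d+\mathbb EF)/(\beta b^{1+\alpha})$, which implies the claim. ∎

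### B.4 Collisions Are Unlikely

**Lemma B.3.** *The probability that $\omega$ is finite and is a collision time is at most $\nu/2$.*

*Proof.* Put $V_{t,i}=x_{t,i}^pI_{t,i}$, so that $V_{0,i}=0$. If $i$ is hot at time $t$, then $V_{t+1,i}\le V_{t,i}(1-kZ)^p$. If it is cold, then $V_{t+1,i}\le(2b)^pI_{t+1,i}$. Applying (9) and (10) in the respective cases gives, for $t<\omega$ and $i\ne j$,

$$
\mathbb E_tV_{t+1,i}\le(1-\beta)V_{t,i}+(2b)^p\,\mathbb E_tI_{t+1,i},
$$

$$
\mathbb E_t[V_{t+1,i}V_{t+1,j}]\le(1-\beta)V_{t,i}V_{t,j}+(2b)^p(V_{t,i}+V_{t,j})+(2b)^{2p}\,\mathbb E_tI_{t+1,i}.
$$

Sum over $t<\min\{\omega,T\}$ and take expectations. Absorb the terms with factor $1-\beta$ on the left, and let $T\to\infty$. We obtain in turn

$$
\mathbb E\sum_{t\le\omega}V_{t,i}\le\frac{(2b)^pH}\beta,\qquad
\mathbb E\sum_{t\le\omega}V_{t,i}V_{t,j}\le\frac{3(2b)^{2p}H}{\beta^2}.
$$

At a collision, some pair has $V_{t,i}V_{t,j}\ge(B/2)^{2p}$. By Markov's inequality, Lemma B.2 and (8), the probability in question is at most

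$$
\frac{d^2}2\cdot\frac{3H}{\beta^2}\Big(\frac{4b}B\Big)^{2p}\le\frac{120\,d^3J\,b^\chi}{\beta^4B^{2p}}\le\frac\nu2.\qquad∎
$$

### B.5 Bad Moves Are Unlikely

**Lemma B.4.** *The probability that a quiet phase ends at time $\omega$ with a bad move is at most $\nu/2$.*

*Proof.* Condition on the start $S_n<\omega$ of a quiet phase with code $q$, and fix a bad move $e$. All processes below are stopped at the end of the phase. Put $y_t=\langle u_t-q,e\rangle$, $Z_t=\langle G(q,\xi_t),e\rangle$ and $\theta=\gamma/(8\kappa)\le\frac18$.

Since $|\log(1-\kappa Z_t)|\le2\kappa$, the inequality $\exp(w)\le1+w+w^2$ for $|w|\le1$ gives the first bound below. The second follows from the definition of $\ell_t$:

$$
\mathbb E(1-\kappa Z_t)^\theta\le1-\theta\kappa\gamma+4\theta^2\kappa^2=1-\frac{\gamma^2}{16},\qquad\sum_{t\ge0}(2\ell_t)^\theta\le\frac{\gamma^2b^\theta}{64}.\tag{13}
$$

An *entry* is a step from $y_t<b$ to $y_{t+1}\ge b$. We first bound the number of entries. Let $W_t=(y_t^++\ell_t)^\theta$. If $0\le y_t<b$, then

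$$
y_{t+1}^++\ell_{t+1}\le\max\{(y_t+\ell_t)(1-\kappa Z_t),\ \ell_t\}.
$$

If $y_t<0$, then $y_{t+1}\le\kappa\ell_t$. In both cases

$$
W_{t+1}\le W_t(1-\kappa Z_t)^\theta+(2\ell_t)^\theta .
$$

So, from any time with $y_t<b$, the process $W_t+\sum_{t'\ge t}(2\ell_{t'})^\theta$ is a supermartingale until the next entry. Since $W_t\le b^\theta+\ell_t^\theta$, (13) bounds its mean after one step by $(1-\gamma^2/32)b^\theta$. An entry requires it to reach $b^\theta$. Another entry thus occurs with conditional probability at most $1-\gamma^2/32$, and the expected number of entries in the phase is at most $32/\gamma^2$.

A flip along $e$ must occur during a stretch of times with $y_t\ge b$. By (9) and Ville's inequality, a stretch that starts at $y$ produces this flip with probability at most $(2y)^p$. A stretch starts either at $S_n$, with $y<B$, or at an entry, with $y\le2b$. The phase therefore ends with a flip along $e$ with probability at most

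$$
(2B)^p+32\gamma^{-2}(4b)^p\le34\gamma^{-2}B^p.
$$

There are at most $2d$ moves. The expected number of quiet phases that start before $\omega$ is at most $\mathbb EF+1\le4J/\beta$. The total probability is at most $272\,dJB^p/(\beta\gamma^2)\le\nu/2$. ∎

Lemmas B.3 and B.4 give $\mathbb P(\mathcal E)\ge1-\nu$. Part (i) now follows from (12) and Lemma B.2.

### B.6 Time at Improvable Codes

For each improvable code $q$, use (3) to fix a move $e(q)$ with $\Lambda(q,e(q))\ge\kappa\gamma$. Define

$$
\phi_t(y)=\int_0^y\frac{dw}{|w|+\ell_t}=\operatorname{sign}(y)\log\Big(1+\frac{|y|}{\ell_t}\Big).
$$

If $q_t$ is improvable, let $y_t=\langle u_t-q_t,e(q_t)\rangle$ and $Z_t=\langle G(q_t,\xi_t),e(q_t)\rangle$. Otherwise let $y_t=Z_t=0$. Put $\Phi_t=\phi_t(y_t)$ and $D=\log(1/\ell_T)\ge1$. Then $\Phi_0=0$ and $|\Phi_t|\le D$ for $t\le T$.

Consider a step without a flip at an improvable code.

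If the chosen coordinate is cold, its unclamped increment is $-\kappa Z_t(|y_t|+\ell_t)$. For $X=|y|+\ell_t$ and $|a|<1$,

$$
\phi_t(y+aX)-\phi_t(y)\ge\log(1+a).
$$

Indeed, at distance $w$ from $y$ the denominator of the integrand is at most $X+w$, which handles $a\ge0$. It is also at least $X-w$, which handles $a<0$. Clamping can only increase $y$, since $e(q_t)$ is a feasible move. Hence $\phi_t(y_{t+1})-\phi_t(y_t)\ge\log(1-\kappa Z_t)$.

If the chosen coordinate is hot, then $y_{t+1}/y_t\in[\frac34,\frac54]$. The increment of $\phi_t$ is at least $-\log\frac43\ge\log(1-\kappa Z_t)-1$.

Replacing $\phi_t$ by $\phi_{t+1}$ changes its value by at most $\log(\ell_t/\ell_{t+1})$. In a step with a flip, $\Phi$ changes by at most $2D$. Altogether, for every $t<T$,

$$
\Phi_{t+1}-\Phi_t\ge\log(1-\kappa Z_t)-\sum_iI_{t,i}-\log\frac{\ell_t}{\ell_{t+1}}-3D\,\mathbf 1\{q_{t+1}\ne q_t\}.
$$

The first term on the right has conditional mean at least $\kappa\gamma$ at improvable codes, and it is zero elsewhere. Sum over $t<\min\{\omega,T\}$, take expectations, and apply Lemma B.2:

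$$
\kappa\gamma\;\mathbb E\,\#\{t<\min\{\omega,T\}:q_t\text{ is improvable}\}\le H+2D+3D\,\mathbb EF\le\frac{5dJ}{\beta^2b^{1+\alpha}}+\frac{11J}\beta\log\frac1{\ell_T}.
$$

Substituting the parameters, and using $\gamma\le\kappa\le K\le(1-\rho)/8$, gives (5). This proves (iii).

On $\mathcal E$ there are almost surely finitely many flips. If the final code were improvable with positive probability, the left side of (5) would grow linearly in $T$. This contradiction proves (ii). ∎

## C Proofs of the Applications

### C.1 Proof of Corollary 5.3

Put $\iota=Ms\le\varepsilon$ and fix $q\in\mathcal Q_0$, so that $\mathcal K(q)\le\varepsilon^2$. By Pinsker's and Jensen's inequalities, replacing teacher labels by labels from $p_w$ changes the mean of any function bounded by 1 by at most $\sqrt2\,\varepsilon$.

Under labels from $p_w$, both $\partial_{w_i}p_w/p_w$ and $\partial_{w_i}^2p_w/p_w$ have mean zero. They are bounded by $M$ and $2M^2$, respectively. The first fact gives $|\mathbb EG_i|\le\sqrt2\,\varepsilon\le K^2\sigma^2$, which is Assumption 5.1(b). The second, together with $-\partial^2\log p=(\partial\log p)^2-\partial^2p/p$, gives

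$$
\big|\partial_{q_i}^2L(q)-\iota\,\mathbb EG_i^2\big|\le2\sqrt2\,\iota\varepsilon .
$$

Since $|\partial_{q_i}^3L|\le\iota^2$, Taylor's theorem yields $|h-\iota\,\mathbb EG_i^2|\le4\iota\varepsilon$ for a move in coordinate $i$.

The bound on $\varepsilon$ gives $\gamma\le\kappa\le2\iota\le K$. By Proposition 4.2, $|\kappa v-\kappa\,\mathbb EG_i^2|\le\kappa^2\le4\iota\varepsilon$. Therefore

$$
\big|2\tau-16\iota\varepsilon\,\mathbb EG_i^2/\sigma^2\big|\le8\iota\varepsilon .
$$

As $\mathbb EG_i^2\ge\sigma^2$, we get $\tau\ge4\gamma$, which gives Assumption 5.1(c). We also get $\tau+\gamma\le13\iota\varepsilon\,\mathbb EG_i^2/\sigma^2$. Multiply this by $\iota$ and use $\iota^2\,\mathbb EG_i^2=s^2\mathcal I_i$. ∎

### C.2 Proof of Corollary 5.4

Let $\widehat G$ be the given stochastic gradient, let $\psi_i$ be independent random signs, and put $\bar h=\varepsilon+\max_ih_i$. For a large $A$, set

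$$
S=2A\sqrt{\bar h},\quad L=\frac fS,\quad G_i=\frac{\widehat G_i+A\sqrt{h_i+\varepsilon}\,\psi_i}S,\quad\kappa=\frac S{A^2},\quad\gamma=\frac\varepsilon{8S},\quad\sigma^2=\frac\varepsilon{4\bar h}.
$$

Then $\mathbb EG_i^2\ge\sigma^2$, $\gamma\le\kappa$ and $|\mathbb EG_i|\le M/S$. The normalized mixed moments in Assumption 5.1(a) are at most $M^2/(A^2\varepsilon)$. By Proposition 4.2,

$$
|S\kappa v-(h_i+\varepsilon)|\le M^2/A^2+8\bar h^{3/2}/A .
$$

Choose $A$ polynomially large in $M$, $\bar h$ and $1/\varepsilon$. Then $|G_i|\le1$, $\kappa\le K$, Assumptions 5.1(a,b) hold with $\rho=\frac12$, and the last display is at most $\varepsilon/2$.

The curvature of $L$ along a move in coordinate $i$ is at most $h_i/S$. Hence $\tau\ge\varepsilon/(4S)=2\gamma$, and Theorem 5.2 applies with $J=1+8(f(q_0)-\min f)/\varepsilon$.

At a code that is not improvable, $\Lambda=-\kappa\,\mathbb EZ-\kappa^2v/2<\kappa\gamma$ for every move. Thus

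$$
-\langle\nabla f(q),e\rangle<S\kappa v/2+S\gamma\le h_i/2+\varepsilon .
$$

For a quadratic, $f(q+e)-f(q)=\langle\nabla f(q),e\rangle+h_i/2$, which gives the last claim. ∎

### C.3 Proof of Theorem 6.1

(a) Take $\sigma=\rho=\frac12$, $\kappa=4.4h$ and $\gamma=h/50$. Proposition 4.2 gives $\tau=h/20+O(h^2)$. For a small absolute $h$, Assumption 5.1 holds and $\tau+\gamma<h/6$. Changing a zero to a one lowers the loss by $h/6$, so every code except $\mathbf 1$ is improvable. Apply (5) with $J=1+9d$ and $T_0=T$, where $T$ is polynomially large enough that the right side is at most $\nu T$.

(b) The coordinates evolve independently. Fix one, and put $Y_t=(u_{t,i}-\frac12)^+/\eta$. If $q_{t,i}=0$, then $Y_{t+1}\le1$. Otherwise $Y_{t+1}\le(Y_t-h/3-\xi_{t,i})^+$. Thus

$$
\mathbb E\exp(hY_{t+1})\le\exp(-h^2/3)\cosh(h/2)\,\mathbb E\exp(hY_t)+\exp(h).
$$

The coefficient is below 1, so these moments are bounded uniformly in $t$ and $\eta$. Hence there is an integer $n$, depending only on $h$, with $\mathbb P(Y_t<n/2)\ge\frac12$ for all $t$ and $\eta$.

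A step with $\xi_{t,i}=\frac12$ never increases the latent weight. While $q_{t,i}=1$, it lowers the weight by at least $\eta/2$ before clamping. So $n$ such steps from a state with $Y_t<n/2$ end at code $0$. For $t<n$, a run of such steps from time $0$ keeps the code at $0$. Therefore $\mathbb P(q_{t,i}=0)\ge2^{-n-1}$ for every $t$. Independence gives the bound with $c=2^{-n-1}$, and a union bound over time gives the last statement. ∎

## D Limitations

The guarantees concern changes of one weight by one level, not global optimality. The polynomial in (5) has a large degree that grows as $\rho\to1$, and the constants are far from practical values. We bound the number of flips and the time spent away from local minima, but not the time of the last flip. The analysis covers plain SGD on latent weights with fixed scales. It does not cover Adam, quantized activations or the scale training studied in [14], so it does not by itself explain the experiments there. We report no experiments.
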